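# Sharp Strong Laws for Spatial Mixingales on Growing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network grows, each entrant may change the statistics of the agents already present, so the data form a triangular array. Kuersteiner (2019) gives a strong law of large numbers for such arrays under a spatial mixingale condition and a stability condition that makes these changes vanish quickly. This paper determines how far the two conditions can be relaxed. Locations are held fixed, the mixingale coefficient of every agent beyond its $m$ nearest agents is bounded by a nonincreasing $\psi(m)$, and the statistics have a regular quantile envelope $Q$ with more than two moments. Without any stability condition, the strong law holds for all such arrays if and only if

$$\sum_{n}\frac1n\Big(\sum_{n/Q(n)\le m\le n}\frac{\psi(m)}{\sqrt m}\Big)^2<\infty .$$

For $\psi(m)\asymp m^{-1/2}(\log m)^{-\beta}$ this means $\beta>1/2$ for bounded statistics, but $\beta>3/2$ under a bound on any one finite moment above the second. If the total change caused by the $n$th entrant is $O(n^\theta)$ in $L_q$, the criterion is unchanged for $\theta\ge 1-1/q$. For smaller $\theta\geq 0$ it becomes $\sum_m m^{\theta-1}\psi(m)^{2-2/q}<\infty$. The counterexamples place the agents on a line, and the main one is built from a branching process.

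## 1 Introduction

The degree of an agent, or the sum of its peers' characteristics, depends on who else is in the network. As the number of agents $n$ increases, all such statistics may be recomputed. This is harmless for a weak law of large numbers, which concerns one $n$ at a time. It matters for a strong law, because each rewiring gives the sample average another opportunity to stray from its mean.

Most limit theory for cross-sectional dependence treats one $n$ at a time. Jenish and Prucha (2009, 2012) obtain weak laws for mixing and near epoch dependent fields. Kojevnikov, Marmer and Song (2021) do so for network dependent variables, and Jiang, Wang, Wu and Xu (2025) under functional dependence without a metric. Kuersteiner (2019) introduces spatial mixingales and addresses almost sure convergence directly. His Theorem 3 combines a summability condition on mixingale coefficients (Assumption A), moments of order $2+\delta$ (Assumption B), and the requirement that later entrants have a rapidly vanishing effect on each statistic (Assumption C).

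In probability theory, strong laws that allow any relation between rows go back to Hsu and Robbins (1947) and Erdős (1949). Hu, Móricz and Taylor (1989) treat arrays with independent entries in each row. For martingale differences, Lesigne and Volný (2001) give optimal deviation bounds and Balka and Tómács (2018) exact moment thresholds. For time series, sufficient conditions of mixingale type are due to McLeish (1975), de Jong (1996), Hu (2000) and Dedecker and Merlevède (2007). The last three are the closest precedents for the case without stability. The decay exponent $1/2$ is familiar from McLeish (1975) and Maxwell and Woodroofe (2000), and Dedecker (2015) studies its optimality for the central limit theorem.

This paper gives necessary and sufficient conditions for the strong law to hold throughout a class of arrays. A class is described by the decay of the mixingale coefficients, the tails of the statistics, and the rewiring allowed per entrant. There are three findings.

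First, stability can be dropped altogether exactly when the series in the abstract converges. The criterion ties the tails to a range of neighborhood sizes, and it can be more demanding than linear growth of the variance. There is a spatial mixingale with all moments bounded and $\operatorname{Var}(S_n)=O(n)$ whose average almost surely fails to converge to zero.

Second, an $L_q$ bound $n^\theta$ on rewiring helps only when $\theta<1-1/q$. In particular, bounded expected rewiring per entrant does not weaken the criterion at all.

Third, consider stability in the form used by Kuersteiner, with an $L_2$ rate $\rho(n)$. The strong law then follows from $\sum_m(\psi(m)^2+\rho(m)^2)/m<\infty$, and this condition is necessary when $\psi(m)\ge m^{-1/2}$.

The sufficient conditions place no restriction on the geometry. They also cover adapted mixingale arrays in time series, where the criterion appears to be new as well. Their proof uses an Orlicz norm inequality. Its method combines the removal of neighborhoods, as in Bolthausen (1982) and Dedecker (2001), with a dyadic argument in the spirit of Peligrad, Utev and Wu (2007).

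The main difficulty in the lower bound is that a spatial mixingale conditions on all distant statistics, and these must not reveal much about the omitted ones. The construction achieves this with a Galton–Watson process in a varying environment, placed on dyadic intervals as in fractal percolation.

## 2 Spatial Mixingales

Let $v_{i,n}$ be the statistic of agent $i$ in a network of $n$ agents, with all networks defined on one probability space. Every probability and expectation below is conditional on the location characteristics $\zeta$. Put

$$X_{i,n}=v_{i,n}-E v_{i,n},\qquad S_n=\sum_{i=1}^nX_{i,n}.$$

The *strong law* is the statement that $S_n/n\to0$ almost surely.

For each $i\le n$, list the agents in order of distance from $i$, starting with $i$ and breaking ties arbitrarily. Let $N_{i,n}(m)$ contain the first $m$ agents on the list, or all of them if $m\ge n$. Only these lists are used. They need not come from a metric, and they may change with $n$. The constant $K$ in the following assumptions may depend on the array.

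**Assumption M.** For a nonincreasing $\psi:\mathbb N\to[0,1]$, all $i\le n$ and all $m\ge1$,

$$\big\|E[X_{i,n}\mid X_{i',n}:i'\notin N_{i,n}(m)]\big\|_2\le K\psi(m).$$

This is Kuersteiner's mixingale inequality given $\zeta$, with a bound common to all agents and with the radius of a ball measured by the number of agents in it. The *one-sided* form of Assumption M conditions only on those $i'\notin N_{i,n}(m)$ with $i'<i$. It is weaker. It holds for an adapted time series array with $\|E[X_{i,n}\mid\mathcal F_{i-m,n}]\|_2\le K\psi(m)$, on taking lists that begin $i,i-1,\dots,1$.

**Assumption T.** For all $i\le n$ and $t\ge1$, $P(|X_{i,n}|>KQ(t))\le1/t$. Here $Q:[1,\infty)\to[2,\infty)$ is nondecreasing, $Q(t^2)\le Q(t)^2$, and $Q(t)=O(t^{1/s})$ for some $s>2$.

Bounded statistics correspond to $Q\equiv2$ and exponential tails to $Q(t)=2(1+\log t)$. Kuersteiner's Assumption B gives $Q(t)=2t^{1/(2+\delta)}$. Assumption T bounds all moments of order less than $s$.

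The next assumption limits the total change caused by one entrant. With $X_{n+1,n}=0$, let

$$R_n=\sum_{i=1}^{n+1}|X_{i,n+1}-X_{i,n}|.$$

**Assumption R.** For some $1\le q\le\infty$ and $\theta\ge0$, $\|R_n\|_q\le Kn^\theta$ for all $n$.

Under Assumption T, the case $q=\theta=1$ is no restriction. An alternative is to limit the effect of all later entrants on one agent.

**Assumption S.** For a nonincreasing $\rho:\mathbb N\to[0,1]$ and all $i\le n$,

$$\Big\|\sup_{m\ge n}|X_{i,m}-X_{i,n}|\Big\|_2\le K\rho(n).$$

For nonrandom locations and large $n$, Kuersteiner's Assumptions B and C imply Assumption R with $q=2$ and $\theta=0$. They also imply Assumption S with $\rho(n)=O(n^{-1/2}/\log n)$.

The following notation is used throughout:

$$\psi_j=\psi(2^j),\qquad a_j=2^{j/2}\psi_j,\qquad \alpha(x)=\log_2Q(2^x),\qquad \nu=1-1/q .$$

## 3 Laws of Large Numbers

The first result bounds sums within one row. A variance bound alone gives deviation probabilities of order $1/n$ at best, and these are not summable. The lemma therefore uses a norm that can be tuned to a given probability level.

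Fix $0\le\delta\le1$ and $\pi>0$. Let $w(x)=\min(|x|,1)^\delta$, with $w\equiv1$ if $\delta=0$. Define the even convex function $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=w$, and set

$$\|Y\|_*=\inf\{\lambda>0:E\Phi(Y/\lambda)\le\pi\}.$$

This is a Luxemburg norm on $L_2$, and conditional expectation is a contraction for it. With $p=2+\delta$, the bound $\Phi(x)\le\min(x^2,|x|^p)$ and Markov's inequality give

$$\|Y\|_*\le\min\big(\pi^{-1/2}\|Y\|_2,\ \pi^{-1/p}\|Y\|_p\big),\qquad P(|Y|>t)\le\frac{\pi}{\Phi(t/\|Y\|_*)}. \tag{1}$$

**Lemma 1.** *Let $X_1,\dots,X_n\in L_2$ have neighborhoods $N_i(m)$ as above. Put $\mathcal G_{i,j}=\sigma(X_{i'}:i'<i,\ i'\notin N_i(2^j))$, and let*

$$\eta=\max_i\|X_i\|_*,\qquad \eta_j=\max_i\|E[X_i\mid\mathcal G_{i,j}]\|_* .$$

*Then for every $I\subset\{1,\dots,n\}$,*

$$\Big\|\sum_{i\in I}X_i\Big\|_*\le|I|^{1/2}\Big(3\eta+18\sum_{j\ge0:\,2^j<|I|}2^{j/2}\eta_j\Big).$$

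For $\delta=0$ the norm is a multiple of the $L_2$ norm. Assumption T and the one-sided form of Assumption M then give

$$\Big\|\sum_{i\in I}X_{i,n}\Big\|_2\le C|I|^{1/2}\Big(1+\sum_{2^j<|I|}a_j\Big). \tag{2}$$

The criterion of the paper is

$$\sum_{n\ge1}\frac{\Delta(n)^2}{n}<\infty,\qquad\text{where}\quad \Delta(n)=\sum_{n/Q(n)\le m\le n}\frac{\psi(m)}{\sqrt m}. \tag{3}$$

It is insensitive to the precise range of summation. For $c>0$ and $0<\gamma<1$, let $W_k(c,\gamma)$ be the set of integers $j$ with

$$\max(\gamma k,\ k-c\alpha(k))\le j\le k,$$

and put $D_k(c,\gamma)=\sum_{j\in W_k(c,\gamma)}a_j$.

**Lemma 2.** *Let $\psi$ and $Q$ be as in Assumptions M and T. For every $c>0$ and $0<\gamma<1$, condition (3) is equivalent to $\sum_kD_k(c,\gamma)^2<\infty$.*

The main result can now be stated.

**Theorem 1.** *Fix $\psi$, $Q$, $q$ and $\theta$ as in Assumptions M, T and R.*

*(i) If $\theta\ge1-1/q$, the strong law holds for every array satisfying Assumptions M, T and R if and only if (3) holds. Under (3), Assumptions M and T alone give $\sum_nP(|S_n|>\varepsilon n)<\infty$ for all $\varepsilon>0$.*

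*(ii) If $\theta<1-1/q$, the strong law holds for every array satisfying Assumptions M, T and R if and only if*

$$\sum_{m\ge1}m^{\theta-1}\psi(m)^{2-2/q}<\infty. \tag{4}$$

*Both statements remain true for the one-sided form of Assumption M, and for adapted time series mixingale arrays.*

For bounded statistics, (3) reduces to $\sum_m\psi(m)^2<\infty$. Under a bound on moments of order $p\in(2,\infty)$, the criterion is

$$\sum_k\Big(\sum_{k/2\le j\le k}a_j\Big)^2<\infty,$$

whatever the value of $p$. Indeed, such a bound implies Assumption T with $Q(t)=2t^{1/s}$ for $s=p$, and is implied by it for $s=p+1$. For these envelopes $W_k(s,1/2)$ is the set of integers in $[k/2,k]$.

For polynomial rates $\psi(m)=m^{-a}$, the strong law holds with no stability when $a>1/2$. When $0<a\le1/2$, it holds throughout the class exactly for $\theta<2a(1-1/q)$.

The tails matter at $a=1/2$. Suppose that

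$$\psi(m)\asymp m^{-1/2}(\log m)^{-\beta}(\log\log m)^{-\kappa}.$$

Then $D_k(1,1/2)\asymp\alpha(k)k^{-\beta}(\log k)^{-\kappa}$, and Lemma 2 yields the following table.

| Tails | $Q(t)$ | Condition (3) holds exactly when |
|---|---|---|
| bounded | $2$ | $\beta>\frac12$, or $\beta=\frac12$ and $\kappa>\frac12$ |
| exponential | $2(1+\log t)$ | $\beta>\frac12$, or $\beta=\frac12$ and $\kappa>\frac32$ |
| intermediate, $0<\omega<1$ | $2\exp((\log t)^\omega)$ | $\beta>\frac12+\omega$, or $\beta=\frac12+\omega$ and $\kappa>\frac12$ |
| polynomial, $s>2$ | $2t^{1/s}$ | $\beta>\frac32$, or $\beta=\frac32$ and $\kappa>\frac12$ |

By (2), $\operatorname{Var}(S_n)=O(n)$ whenever $\beta>1$. Taking $\beta=6/5$ and $\omega=3/4$ therefore gives an array with all moments bounded and $\operatorname{Var}(S_n)=O(n)$ for which the strong law fails.

For agents at the integers with coefficients common to all agents, Kuersteiner's Assumption A amounts to $\sum_m\psi(m)<\infty$. This implies (3), so his Assumption C is superfluous in that case. For slowly decaying coefficients, the next theorem gives the exact rate that can replace it.

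**Theorem 2.** *Let Assumptions M (the one-sided form suffices), T and S hold. The strong law holds if*

$$\sum_{m\ge1}\frac{\psi(m)^2+\rho(m)^2}{m}<\infty. \tag{5}$$

*If $\psi(m)\ge m^{-1/2}$ for all $m$ and (5) fails, the strong law fails for some bounded array satisfying Assumptions M and S.*

Thus, when $\sum_m\psi(m)^2/m<\infty$, a stability rate $(\log n)^{-b}$ suffices for every $b>1/2$, while $b=1/2$ does not in general. For a single bounded sequence, Lyons (1988) has a related series criterion in terms of covariances.

The proofs do not use the maximal inequality over all rows in Kuersteiner (2019, Lemma 2). An inequality of that form needs some link between the rows, as independent standard normal entries show.

## 4 Network Model

This section constructs the arrays that prove necessity. Agent $i$ is located at $\zeta_i=i$. For $k\ge2$, *cohort* $k$ is the set

$$V_k=\{2^{k-2}+1,\dots,2^{k-1}\}.$$

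For $2\le j\le k$, repeated halving splits $V_k$ into *blocks of level* $j$, each with $2^{j-2}$ agents. Write $B_j(i)$ for the block of level $j$ that contains $i$.

Each member of a cohort may form a weighted link to a hub outside the cohort. The hub has a characteristic $z_k=\pm1$ with equal probabilities. The statistic $v_{i,n}=X_{i,n}$ is the weight of the link times $z_k$. Cohorts are independent, the signs are independent of the weights, and $X_{1,n}=0$.

In this setting Assumption M follows from

$$\big\|E[X_{i,n}\mid X_{i',n}:i'\in V_k\setminus B_j(i)]\big\|_2\le K\psi_j\qquad(i\in V_k,\ 2\le j\le k). \tag{6}$$

To see this, given $m$ choose $j\ge2$ with $2^{j-1}-1\le m<2^j-1$. If $j\le k$, then $N_{i,n}(m)$ contains every agent of $B_j(i)$ who is present, and $\psi_j\le\psi(m)$. If $j>k$, it contains all of the cohort that is present, and the conditional mean is zero. Since $N_{i,n}(m)\subset(i-m,i+m)$, these arrays are also time series mixingales for their natural filtrations.

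The weights are generated as follows. The block $V_k$ is *occupied*. An occupied block of level $j$ passes occupation to both of its halves with probability $\sigma_j$. Otherwise it passes occupation to one half, chosen at random. All choices are independent. The process stops at a level $j_0$, and the agents in occupied blocks of that level receive a common weight.

The splitting probabilities are chosen so that each level bears a share of the dependence. The shares add before they are squared, which is the source of the inner sum in (3).

**Proposition 1.** *Let $2\le\ell\le k$ and $D=\sum_{j=\ell}^ka_j>0$. There is a random vector $Y=(Y_i)_{i\in V_k}$ with the following properties.*

*(i) The weights satisfy*

$$0\le Y_i\le2^{k-\ell},\qquad \sum_iY_i\le6|V_k|,\qquad P\Big(\sum_iY_i\ge|V_k|/2\Big)\ge\frac1{15}.$$

*(ii) Let $\xi$ be symmetric, take values in $\{-1,0,1\}$, be independent of $Y$, and satisfy $P(\xi\ne0)\le2^{-k}D^2$. Then the variables $\xi Y_i$ satisfy (6) with $K=68$.*

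Switching these weights on at a random date gives part (i) of the next result. The other two parts use equal weights.

**Proposition 2.** *In the model of this section the following hold.*

*(i) If (3) fails, there is an array satisfying Assumptions M and T, with $\|R_n\|_q\le6n^{1-1/q}$ for all $q\in[1,\infty]$, such that $\limsup|S_n|/n\ge1/8$ almost surely.*

*(ii) If $\theta<1-1/q$ and (4) fails, there is an array bounded by one and satisfying Assumptions M and R, such that $\limsup|S_n|/n\ge1/4$ almost surely.*

*(iii) If $\psi(m)\ge m^{-1/2}$ for all $m$ and (5) fails, there is an array bounded by one and satisfying Assumptions M and S, such that $P(S_n/n\to0)=0$.*

Part (i) also shows that Assumption C cannot simply be deleted from Kuersteiner's Theorem 3, where coefficients may depend on the agent. Take $\psi(m)=m^{-1/2}$ and $Q\equiv2$. In his notation, let $\Lambda(k)=1/(1+k)$, $g_{ij}=\Lambda(|i-j|)$ and $k_m=m$. The coefficient of agent $i$ at distance $m$ is at most $Km^{-1/2}$, and it vanishes for $m\ge i$. The series in his Assumption A is then at most $C\sum_ii^{-3/2}\log^2(i+1)$. His Assumptions A and B both hold, and the strong law fails.

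## 5 Conclusion

For the classes considered here, the strong law is governed by one of two series, and the rewiring rate $n^{1-1/q}$ separates them. Below that rate, the tails play no role beyond the second moment. At or above it, the tails determine how many neighborhood scales can contribute to a single large deviation.

The results concern the worst case in a class, and a particular model or geometry may behave better. They are conditional on locations and use a bound on the mixingale coefficients common to all agents. An exact criterion for coefficients that are only controlled on average over locations is not obtained here.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $i$, $j$, $k$ or $n$.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Put $F(x)=x^2w(x)$. One has $\Phi(x)=x^2\int_0^1(1-t)w(tx)\,dt$ and $tw(x)\le w(tx)\le w(x)$ for $t\in[0,1]$. Hence $F/6\le\Phi\le F/2$. For real $x,y,z$,

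$$|xy|w(z)\le F(\max(|x|,|y|,|z|))\le6(\Phi(x)+\Phi(y)+\Phi(z)).$$

By scaling,

$$E[|UV|w(Z)]\le18\pi\|U\|_*\|V\|_*\qquad\text{whenever }\|Z\|_*\le1. \tag{A.1}$$

Restricting the variables and the lists to a subset makes the conditioning fields smaller, so it does not increase $\eta$ or $\eta_j$. It is therefore enough to prove the bound for the full index set.

Write $X(J)=\sum_{i\in J}X_i$, $k=\lceil\log_2n\rceil$ and $H=\sum_{j<k}2^{j/2}\eta_j$. Let

$$L=\max_{J\ne\emptyset}|J|^{-1/2}\|X(J)\|_* .$$

The claim follows from $L\le3\eta+18H$. Assume $L>0$, let $I$ attain the maximum, and put $\lambda=L|I|^{1/2}$. By continuity, $E\Phi(X(I)/\lambda)=\pi$. Every convex combination of sums $X(J)/\lambda$ with $J\subset I$ has norm at most one.

For $i\in I$ let $I_i=\{i'\in I:i'<i\}$. Add the variables one at a time, apply Taylor's formula, and bound the remainders by (A.1). This gives

$$\pi\le\sum_{i\in I}\Big(\lambda^{-1}E\big[X_i\Phi'(X(I_i)/\lambda)\big]+9\pi\eta^2\lambda^{-2}\Big). \tag{A.2}$$

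Fix $i$ and let $J_j=I_i\setminus N_i(2^j)$. Then $J_0=I_i$, $J_k=\emptyset$ and $|J_j\setminus J_{j+1}|\le2^j$. Since $\Phi'(0)=0$,

$$\Phi'(X(I_i)/\lambda)=\sum_{j<k}\big[\Phi'(X(J_j)/\lambda)-\Phi'(X(J_{j+1})/\lambda)\big].$$

The $j$th bracket is $\mathcal G_{i,j}$-measurable. It equals $\lambda^{-1}X(J_j\setminus J_{j+1})\int_0^1w(Z_t)\,dt$, where $Z_t$ is a convex combination of the two arguments. Replace $X_i$ by $E[X_i\mid\mathcal G_{i,j}]$ in the $j$th term and apply (A.1) to obtain

$$\big|E[X_i\Phi'(X(I_i)/\lambda)]\big|\le18\pi\lambda^{-1}\sum_{j<k}\eta_jL2^{j/2}=18\pi\lambda^{-1}LH.$$

Substitution in (A.2) gives $L^2\le9\eta^2+18LH$, and so $L\le3\eta+18H$. ∎

**Proof of Lemma 2.** The function $\alpha$ is nondecreasing, with $\alpha\ge1$, $\alpha(2x)\le2\alpha(x)$ and $\alpha(x)\le x/s+C$.

First compare two pairs $(c,\gamma)$ and $(c',\gamma')$. For an integer $u\ge0$ let $J_u=[\gamma'2^u,2^{u+1})$. On $J_u$ the function $\alpha$ lies between $(\gamma'/2)\alpha(2^u)$ and $2\alpha(2^u)$. Hence there is $c_1>0$, independent of $u$, with

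$$\min(c\alpha(j),(1-\gamma)j)\ge c_1\alpha(2^u)\qquad(j\in J_u).$$

With $L_u=\lceil c_1\alpha(2^u)\rceil$, each window $W_j(c,\gamma)$ with $j\in J_u$ contains $\{j-L_u+1,\dots,j\}$.

For $2^u\le k<2^{u+1}$, the window $W_k(c',\gamma')$ lies in $J_u$ and has diameter at most $t_0L_u$, where $t_0=\lceil2c'/c_1\rceil$. It is therefore covered by the windows $W_{k-tL_u}(c,\gamma)$ with $0\le t\le t_0$ and $k-tL_u\in J_u$. By the Cauchy–Schwarz inequality,

$$\sum_{2^u\le k<2^{u+1}}D_k(c',\gamma')^2\le(t_0+1)^2\sum_{j\in J_u}D_j(c,\gamma)^2.$$

Each $j$ lies in a bounded number of the sets $J_u$. Convergence of $\sum_kD_k(c,\gamma)^2$ thus does not depend on $(c,\gamma)$.

Now let $2^k\le n<2^{k+1}$. Monotonicity of $\psi$ gives

$$\sum_{2^j\le m<2^{j+1}}\frac{\psi(m)}{\sqrt m}\le a_j,\qquad \sum_{2^{j-1}<m\le2^j}\frac{\psi(m)}{\sqrt m}\ge\frac{a_j}2 .$$

For large $k$ one has $\alpha(k+1)+1\le\min(3\alpha(k),k/2)$. The first inequality then gives $\Delta(n)\le D_k(3,1/2)$, so the dyadic condition implies (3).

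Conversely, $Q\ge2$ gives $\Delta(n)\ge\sqrt n\,\psi(n)/2\ge a_{k+1}/3$. Hence (3) implies $\sum_ka_k^2<\infty$. If $\alpha(k)<4$, then $D_k(1/2,1/2)\le a_{k-1}+a_k$. If $\alpha(k)\ge4$, every $j\in W_k(1/2,1/2)$ satisfies

$$2^{j-1}\ge2^{k+1-\alpha(k)}\ge n/Q(n),$$

and the second inequality gives $D_k(1/2,1/2)\le2\Delta(n)$. So (3) implies the dyadic condition. ∎

**Proof of Theorem 1.** Necessity follows from Proposition 2(i) and (ii). Sufficiency is proved under the one-sided form of Assumption M, after scaling so that $K=1$.

*Part (i).* Choose $\delta\in(0,1]$ and $p_1$ with $p=2+\delta<p_1<s$, so that $\|X_{i,n}\|_{p_1}\le C$. Let $r$ be a power of two with $r(1/p-1/p_1)\ge1$. Put $\gamma=\delta/(2p)$ and $D_k=D_k(4r,\gamma)$, and define

$$b_k=D_k^2+\sum_{j\le k}2^{-\delta(k-j)/8}a_j^2+2^{-\delta k/4}.$$

Lemma 2 and $a_k\le D_k$ show that $\sum_kb_k<\infty$.

Fix $2^{k-1}<n\le2^k$ and apply Lemma 1 to row $n$ with $\pi=2^{-k}b_k$. Note that

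$$\pi\ge2^{-k(1+\delta/4)}=2^{-kp(1-\gamma)/2}. \tag{A.3}$$

The aim is to show that

$$\eta+\sum_{j<k}2^{j/2}\eta_j\le C2^{k/2}. \tag{A.4}$$

There are three ranges of $j$.

For $j\in W_k(4r,\gamma)$, (1) gives $\eta_j\le\pi^{-1/2}\psi_j$. These terms sum to at most $\pi^{-1/2}D_k\le2^{k/2}$.

For $j<\gamma k$, (1) and (A.3) give $\eta_j\le\eta\le C2^{k(1-\gamma)/2}$. These terms and $\eta$ sum to at most $C2^{k/2}$.

The remaining $j$ satisfy $k-j>4r\alpha(k)$. Put $Q_*=Q(2^{rk})$, so that

$$Q_*\le2^{r\alpha(k)}\le2^{(k-j)/4}.$$

By Hölder's inequality and Assumption T, $\|X_{i,n}1\{|X_{i,n}|>Q_*\}\|_p\le C2^{-k}$. Let $Y$ and $Y'$ be the conditional expectations given $\mathcal G_{i,j}$ of $X_{i,n}$ and of $X_{i,n}1\{|X_{i,n}|>Q_*\}$. Then $|Y|\le Q_*+|Y'|$, so $|Y|\le2|Y'|$ whenever $|Y|>2Q_*$. Therefore

$$E|Y|^p\le(2Q_*)^\delta EY^2+2^pE|Y'|^p\le C(Q_*^\delta\psi_j^2+2^{-kp}).$$

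Now use (1), (A.3) and the definition of $b_k$:

$$\big(2^{(j-k)/2}\eta_j\big)^p\le C2^{-\delta(k-j)/2}Q_*^\delta\frac{a_j^2}{b_k}+C2^{-p(k-j)/2}\le C2^{-\delta(k-j)/8}.$$

The $p$th roots of these bounds form a convergent geometric series. This proves (A.4).

Lemma 1 now gives $\|S_n\|_*\le Cn$. By (1),

$$P(|S_n|>\varepsilon n)\le\frac{2^{-k}b_k}{\Phi(\varepsilon/C)}.$$

The sum over $n$ is finite, and the Borel–Cantelli lemma gives the strong law.

*Part (ii).* Here $0\le\theta<\nu\le1$. By Cauchy condensation, (4) is equivalent to $\sum_j2^{j\theta}\psi_j^{2\nu}<\infty$. Put

$$\pi_k=2^{-k}\Big(1+\sum_{j\le k}a_j\Big)^2,$$

which is a bounded sequence. Fix $\varepsilon>0$ and let $t=\varepsilon2^k$. By (2), $P(|S_n|>t)\le C\varepsilon^{-2}\pi_k$ for $2^k\le n\le2^{k+1}$.

Let $f(x)=\min(1,(|x|/t-1)_+)$. Since $|S_{n+1}-S_n|\le R_n$,

$$\max_{2^k\le n\le2^{k+1}}f(S_n)\le f(S_{2^k})+\frac1t\sum_{n=2^k}^{2^{k+1}-1}R_n1\{\max(|S_n|,|S_{n+1}|)>t\}.$$

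Take expectations and use Hölder's inequality:

$$P\Big(\max_{2^k\le n\le2^{k+1}}|S_n|\ge2\varepsilon2^k\Big)\le C_\varepsilon(\pi_k+2^{k\theta}\pi_k^\nu)\le C'_\varepsilon2^{k\theta}\pi_k^\nu .$$

Choose $\lambda\in(\theta/\nu,1)$. By the Cauchy–Schwarz inequality,

$$\pi_k\le C\Big(2^{-k}+\sum_{j\le k}2^{-\lambda(k-j)}\psi_j^2\Big).$$

Since $x\mapsto x^\nu$ is subadditive and $\lambda\nu>\theta$,

$$\sum_k2^{k\theta}\pi_k^\nu\le C\Big(1+\sum_j2^{j\theta}\psi_j^{2\nu}\Big)<\infty.$$

The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 2.** Necessity is Proposition 2(iii). For sufficiency, (5) says that $\psi_k$ and $\rho(2^k)$ are square summable.

Let $U_{i,n}=\sup_{m\ge n}|X_{i,m}-X_{i,n}|$. For $2^{k-1}<n\le2^k$,

$$\Big|S_n-\sum_{i\le n}X_{i,2^k}\Big|\le2\sum_{i\le2^k}U_{i,\max(i,2^{k-1})}.$$

The right side does not depend on $n$ and has $L_2$ norm at most $C2^k\rho(2^{k-1})$.

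The partial sums within row $2^k$ are handled by the Rademacher–Menshov decomposition. Each set $\{1,\dots,n\}$ is a disjoint union of dyadic intervals, with at most one of each length $2^l$. There are $2^{k-l}$ intervals of that length, so (2) gives

$$\Big\|\max_{n\le2^k}\Big|\sum_{i\le n}X_{i,2^k}\Big|\Big\|_2\le C2^{k/2}\sum_{l=0}^k\Big(1+\sum_{j<l}a_j\Big).$$

It follows that

$$\Big\|\max_{2^{k-1}<n\le2^k}\frac{|S_n|}n\Big\|_2\le C\Big(\rho(2^{k-1})+(k+1)2^{-k/2}+\sum_{j<k}(k-j)2^{-(k-j)/2}\psi_j\Big).$$

The right side is square summable in $k$ by Young's convolution inequality. The strong law follows. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 1.**

*Parameters.* Put $e_j=2^{j/2}(\psi_j-\psi_{j+1})$ for $\ell\le j<k$, and $e_k=a_k$. Let $u_j=e_\ell+\dots+e_j$, with $u_{\ell-1}=0$. Then

$$\psi_j=\sum_{l=j}^k2^{-l/2}e_l\quad(\ell\le j\le k),\qquad D\le\frac{u_k}{1-2^{-1/2}}\le4u_k. \tag{A.5}$$

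Let $j_0$ be the largest $j\in[\ell,k]$ with $e_j>u_{j-1}/5$. It exists because the first $j$ with $e_j>0$ qualifies. Then $0<u_{j_0}\le6e_{j_0}$, and $u_j\le1.2\,u_{j-1}$ for $j>j_0$.

For $j_0<j\le k$ define $\sigma_j=u_j^2/u_{j-1}^2-1$. These numbers satisfy

$$0\le\sigma_j\le\tfrac12,\qquad \sigma_j\le3e_j/u_{j-1}. \tag{A.6}$$

Run the process of Section 4 down to level $j_0$, and let $\Xi$ be the union of the occupied blocks of that level. A specified half of an occupied block of level $j$ is occupied with probability $(1+\sigma_j)/2$. With $h=2^{k-j_0}u_{j_0}^2/u_k^2$, it follows that for $j_0\le j\le k$,

$$P(B_j(i)\text{ occupied})=2^{j-k}\frac{u_k^2}{u_j^2},\qquad h\,P(i\in\Xi\mid B_j(i)\text{ occupied})=2^{k-j}\frac{u_j^2}{u_k^2}. \tag{A.7}$$

In particular $P(i\in\Xi)=1/h$. Define

$$Z=h|\Xi|/|V_k|,\qquad Y_i=h\,1\{i\in\Xi,\ Z\le6\}.$$

*Part (i).* The two upper bounds are immediate, and $EZ=1$. Let $H_j$ be the number of occupied blocks of level $j_0$ below an occupied block of level $j$. Then

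$$EH_j=(1+\sigma_j)EH_{j-1},\qquad EH_j^2=(1+\sigma_j)EH_{j-1}^2+2\sigma_j(EH_{j-1})^2.$$

Since $H_{j_0}=1$ and $2+4\sigma\le2(1+\sigma)^2$, induction gives $EH_j^2\le2(EH_j)^2$. Thus $EZ^2\le2$. The Paley–Zygmund and Markov inequalities yield

$$P(1/2\le Z\le6)\ge\frac18-\frac1{18}>\frac1{15}.$$

*Part (ii).* Write $X_i=\xi Y_i$ and $\pi=P(\xi\ne0)$. By (A.5), $2^k\pi\le16u_k^2$.

For $j\le j_0$ the unconditional second moment suffices:

$$EX_i^2\le\pi h\le16\cdot2^{-j_0}u_{j_0}^2\le576\cdot2^{-j_0}e_{j_0}^2\le576\,\psi_j^2.$$

Now let $j>j_0$ and $B=B_j(i)$, and condition on the statistics in $V_k\setminus B$. The event that they all vanish is invariant under $\xi\mapsto-\xi$, so the conditional mean of $X_i$ on that event is zero. Every other atom of positive probability has the form

$$\{\xi=z,\ \Xi\setminus B=x,\ Z\le6\},\qquad z=\pm1,\quad x\ne\emptyset .$$

Such an atom has $h|x|\le6|V_k|$, so it contains the event $\{\xi=z,\ \Xi=x\}$. On the atom, the conditional mean of $X_i$ is therefore bounded in absolute value by

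$$h\,\frac{P(i\in\Xi,\ \Xi\setminus B=x)}{P(\Xi=x)}. \tag{A.8}$$

Let $l\in(j,k]$ be the smallest level at which $B_l(i)$ meets $x$. Let $B'=B_l(i)\setminus B_{l-1}(i)$. Both events in (A.8) prescribe the same choices at every block that is neither $B_l(i)$ nor contained in $B_{l-1}(i)$. The probabilities of these choices cancel.

The denominator requires in addition that $B_l(i)$ pass occupation to $B'$ alone. This has probability $(1-\sigma_l)/2\ge1/4$.

The numerator requires in addition that $B_l(i)$ pass occupation to both halves, which has probability $\sigma_l$. Each of the $l-1-j$ blocks $B_{l-1}(i),\dots,B_{j+1}(i)$ must then pass it only to the half containing $i$, which has probability at most $1/2$ each time. Finally, $i$ must belong to $\Xi$ given that $B$ is occupied.

By (A.6), (A.7) and $u_j\le u_{l-1}$, the ratio (A.8) is at most

$$4\sigma_l\,2^{-(l-1-j)}\,2^{k-j}\frac{u_j^2}{u_k^2}\le24\cdot2^{k-l}\,\frac{e_lu_{l-1}}{u_k^2}.$$

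On all atoms with a given $l$, the block $B'$ is occupied and $\xi\ne0$. By (A.7), their total probability is at most $\pi2^{l-1-k}u_k^2/u_{l-1}^2$. The second moment of the conditional mean is thus at most

$$288\,\frac{2^k\pi}{u_k^2}\sum_{l=j+1}^k2^{-l}e_l^2\le4608\Big(\sum_{l=j+1}^k2^{-l/2}e_l\Big)^2\le68^2\psi_j^2,$$

where the last step is (A.5). ∎

**Proof of Proposition 2.** In each part the weights, signs and dates are mutually independent. Entries that are not specified are zero.

*Part (i).* Consider $k\ge4$ large enough that $\alpha(k)\le k/2$. Put $\ell_k=\lceil k-\alpha(k)\rceil$ and

$$D_k=\sum_{j=\ell_k}^ka_j=D_k(1,1/2),\qquad b_k=\min(1,D_k^2).$$

By Lemma 2, $\sum_kb_k=\infty$.

For each such $k$ with $D_k>0$, let $Y^{(k)}$ be given by Proposition 1 with $\ell=\ell_k$. Let the date $\tau_k$ take each integer value in $(2^{k-1},2^k)$ with probability $2^{-k}b_k$, and the value $\infty$ otherwise. Define

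$$X_{i,n}=z_kY_i^{(k)}1\{\tau_k=n\}\qquad(i\in V_k).$$

Proposition 1(ii), with $\xi=z_k1\{\tau_k=n\}$, gives (6) and hence Assumption M.

Each $X_{i,n}$ is bounded by $2^{k-\ell_k}\le Q(2^k)$ and is nonzero with probability at most $2^{-k}$. The second fact gives Assumption T for $t\le2^k$, and the first gives it for $t>2^k$.

For $2^{k-1}\le n<2^k$, only cohort $k$ contributes to $R_n$, and

$$R_n\le6\cdot2^{k-2}\,1\{\tau_k\in\{n,n+1\}\}.$$

Hence $\|R_n\|_q\le6n^{1-1/q}$ for every $q$.

The events $\{\tau_k<\infty,\ \sum_iY_i^{(k)}\ge|V_k|/2\}$ are independent and have probability at least $b_k/60$. Almost surely infinitely many of them occur. On each, $|S_{\tau_k}|/\tau_k\ge1/8$.

*Part (ii).* Since (4) fails, every $\psi_k$ is positive and $\sum_k2^{k\theta}\psi_k^{2\nu}=\infty$. For $k\ge4$ put

$$T_k=\big\lceil2^{k(1-\theta)-4}\psi_k^{2/q}\big\rceil\le2^{k-4},\qquad b_k=\min(1,\,2^k\psi_k^2/T_k).$$

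Let $\tau_k$ take each integer value in $[5\cdot2^{k-3},7\cdot2^{k-3})$ with probability $2^{2-k}b_k$, and the value $\infty$ otherwise. Define

$$X_{i,n}=z_k\big(1-|n-\tau_k|/T_k\big)_+\qquad(i\in V_k).$$

This vanishes unless $2^{k-1}<n<2^k$. For every $n$,

$$P(|n-\tau_k|\le T_k)\le3T_k2^{2-k}b_k\le12\psi_k^2 .$$

Hence $\|X_{i,n}\|_2\le4\psi_k$, which gives (6). For $2^{k-1}\le n<2^k$,

$$\|R_n\|_q\le2^{k-2}T_k^{-1}(12\psi_k^2)^{1/q}\le48\cdot2^{k\theta},$$

which gives Assumption R.

It remains to show that $\sum_kb_k=\infty$. If $T_k\ge2$, then $b_k\ge\min(1,2^{k\theta}\psi_k^{2\nu})$. The indices with $T_k=1$ are finite in number if $q=\infty$. If $q<\infty$, they satisfy $\psi_k^{2/q}\le2^{4-k(1-\theta)}$, and so

$$2^{k\theta}\psi_k^{2\nu}=2^{k\theta}\big(\psi_k^{2/q}\big)^{q-1}\le C2^{-kq(\nu-\theta)}.$$

In either case they contribute a finite amount to the divergent series. Thus $\sum_kb_k=\infty$, and almost surely $\tau_k<\infty$ for infinitely many $k$. For each such $k$, $|S_{\tau_k}|/\tau_k\ge1/4$.

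*Part (iii).* At least one of $\sum_k\psi_k^2$ and $\sum_k\rho(2^k)^2$ diverges.

In the first case, let $X_{i,n}=z_k\chi_k$ for $i\in V_k$ and all $n\ge i$, where $\chi_k$ is Bernoulli with mean $\psi_k^2$. Assumption S holds trivially, and $\|X_{i,n}\|_2=\psi_k$ gives (6). Almost surely

$$|S_{2^{k-1}}-S_{2^{k-2}}|=2^{k-2}$$

for infinitely many $k$. This is incompatible with $S_n/n\to0$.

In the second case, let $\tau_k$ take each integer value in $(2^{k-1},2^k)$ with probability $2^{-k}\rho(2^k)^2$, and the value $\infty$ otherwise. Put $X_{i,n}=z_k1\{\tau_k=n\}$ for $i\in V_k$. Then $\|X_{i,n}\|_2\le2^{-k/2}\le\psi_k$, which gives (6).

The supremum in Assumption S vanishes for $n\ge2^k$. For $n<2^k$ it is at most $1\{\tau_k<\infty\}$, whose $L_2$ norm is at most $\rho(2^k)\le\rho(n)$. Finally, $P(\tau_k<\infty)\ge\rho(2^k)^2/4$. Almost surely, therefore, $|S_n|/n\ge1/4$ for infinitely many $n$. ∎
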